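# When Do Monte Carlo Means and Quantiles Share a Central Limit Theorem?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous confidence intervals for Monte Carlo means and quantiles rest on a joint central limit theorem, usually derived from a mixing rate. We ask how much of this theorem is forced by its marginal statements when nothing is assumed about dependence. If every estimated probability is asymptotically normal, then every regular sample quantile has a Bahadur representation, and all bounded means and regular quantiles are jointly asymptotically normal. Conversely, suppose that at one fixed level $q$ the sample quantile of every uniformly distributed functional is asymptotically normal. The full joint theorem follows when $q(1-q)<1/6$, and it can fail whenever $q(1-q)>1/6$. Two distinct, noncomplementary levels always suffice. For stationary strongly mixing processes, so does any single level other than the median.

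**Keywords.** Asymptotic normality, Bahadur representation, Baire category, Monte Carlo, sample quantiles.

## 1 Introduction

A simulation is usually summarized by a few means and a few quantiles, all computed from the same draws. Robertson, Flegal, Vats and Jones (2021) showed how to attach simultaneous confidence intervals to such a summary. Their intervals are justified by a joint central limit theorem (CLT), proved under polynomial rates of strong mixing. They point out that the argument has three inputs: a strong law, a CLT for means, and a Bahadur representation.

For dependent draws, the last input is normally obtained from a quantitative assumption. Sun and Lahiri (2006) and Sharipov and Wendler (2013) obtain quantile limit theorems from summable strong mixing coefficients. Doss et al. (2014) use polynomial ergodicity of order greater than one, and Wu (2005) treats linear and certain nonlinear time series. Empirical process theorems, such as that of Dedecker et al. (2026), combine mixing rates with entropy bounds. These results do not say whether the CLTs for means, for quantiles, and for both together are really different properties of a sampler. We know of no earlier treatment of this question for general samplers.

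We show that they are the same property, without assuming mixing, stationarity or a Markov structure. In particular, a CLT for all bounded means already supplies the Bahadur representation. We also determine which sets of quantile levels force the joint CLT, apart from one boundary case. The answer depends on the sign of the fourth cumulant of a Bernoulli variable, which changes at $q=(3\pm\sqrt3)/6$, that is, near $.211$ and $.789$.

**Example 1.** Robertson et al. display the $.10$ and $.90$ quantiles, and also the three quartiles of a boxplot. If a sampler estimates all regular $.10$ quantiles with asymptotically normal error, then it satisfies the joint CLT for all bounded means and all regular quantiles. This is false for the $.25$ quantile. There is a sampler whose lower and upper quartiles each have the same limit law as under independent and identically distributed (IID) sampling, while its quantiles at every other level have nonnormal limits. The median alone is also insufficient, but the median and one quartile together suffice.

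Our category argument follows the idea of Saks's (1933) proof of the Vitali–Hahn–Saks theorem. That theorem does not apply here, since we have only convergence in distribution. The passage from distribution functions to quantiles is due to Ghosh (1971). The limits in our counterexample are bridges with exchangeable increments (Kallenberg, 1973), which also arise from reinforced sampling (Bertoin, 2020). Newman (2026) and Zheng and Zhou (2026) study a related rigidity question for infinite exchangeable sequences with Gaussian marginals.

Section 2 passes from means to quantiles, and Section 3 passes back. Section 4 shows that the constant $1/6$ is sharp. Section 5 records what remains open.

## 2 From means to quantiles

Let $\pi$ be a nonatomic distribution on $\mathsf X\subseteq\mathbb R^d$. All sets and functions are Borel. We freely use the fact that any two such probability spaces are related by a measure-preserving Borel bijection (Kechris, 1995, Theorem 17.41).

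A *sampler* is a sequence of random probability measures $\pi_n=\sum_{j=1}^n w_{nj}\delta_{X_{nj}}$ such that
$$\pi(B)=0\quad\Longrightarrow\quad \pi_n(B)=0\ \text{ almost surely}.\tag{1}$$
The main case is $w_{nj}=1/n$ and $X_{nj}=X_j\sim\pi$. Set $G_n=\sqrt n(\pi_n-\pi)$. *Asymptotically normal* means convergent in distribution to $N(0,v)$ for some $v\ge0$. Throughout, $Z$ is a standard normal variable independent of everything else.

For $h:\mathsf X\to\mathbb R$ and $0<q<1$, define
$$\xi_q=\inf\{t:\pi(h\le t)\ge q\},\qquad \hat\xi_q=\inf\{t:\pi_n(h\le t)\ge q\}.$$
Call $(h,q)$ *regular* if $t\mapsto\pi(h\le t)$ has a derivative $f_h(\xi_q)\in(0,\infty)$ at $\xi_q$. The Bahadur representation is
$$\sqrt n(\hat\xi_q-\xi_q)=G_n(h>\xi_q)/f_h(\xi_q)+o_p(1).\tag{2}$$
Let $\mathcal H$ be the set of $h$ that are uniform on $[0,1)$ under $\pi$. We compare the following properties.

- **(P)** $G_n(A)$ is asymptotically normal for every set $A$.
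- **(M)** $G_n(g)$ is asymptotically normal for every bounded $g$.
- **(Q$_q$)** $\sqrt n(\hat\xi_q-q)$ is asymptotically normal for every $h\in\mathcal H$.
- **(J)** Equation (2) holds for every regular pair. Moreover, every finite vector $\nu$ of means of bounded $g_i$ and quantiles of regular $(h_j,q_j)$, with sample version $\hat\nu_n$, satisfies
$$\sqrt n(\hat\nu_n-\nu)\overset d\to N(0,\Lambda^{-1}\Sigma\Lambda^{-1}).$$

In (J), $\Sigma$ is the covariance of the joint normal limit of the $G_n(g_i)$ and $G_n(h_j>\xi_{q_j})$. The diagonal matrix $\Lambda$ has entries $1$ for the means and $f_{h_j}(\xi_{q_j})$ for the quantiles.

The link between these properties is equicontinuity:
$$G_n(B_n)\overset p\to0\quad\text{whenever }\pi(B_n)\to0.\tag{EC}$$
By a diagonal argument, (EC) is equivalent to
$$\lim_{\delta\to0}\limsup_n\sup_{\pi(B)\le\delta}\mathbb E(1\wedge|G_n(B)|)=0.$$

**Theorem 1.** *If a sampler satisfies (P), then (EC) holds, and (2) holds for every regular pair. Consequently (M) implies (J).*

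We need three lemmas, the first of which is classical.

**Lemma 1.** *Let $a$ range over a complete metric space. Suppose the law of a real random variable $T_n(a)$ is continuous in $a$ for each $n$, and converges to $\mu_a$ for each $a$. Then, for all $a$ in a residual set, $T_n(a_n)\overset d\to\mu_a$ whenever $a_n\to a$.*

*Proof.* Let $F_{k,N}$ be the closed set on which the laws of $T_n(a)$, $n\ge N$, are within $1/k$ of one another in the Prokhorov metric. By Baire's theorem, $\bigcap_k\bigcup_N\operatorname{int}F_{k,N}$ is residual. If $a\in\operatorname{int}F_{k,N}$, comparison with $T_N(a_n)$ and $T_N(a)$ puts the law of $T_n(a_n)$ within $2/k+o(1)$ of $\mu_a$. ∎

Call $A$ *stable* if $G_n(A_n)$ is asymptotically normal, with one and the same limit, for all sequences with $\pi(A_n\triangle A)\to0$.

**Lemma 2.** *Let $A_1,\dots,A_m$ be stable. Let $C_i$ be the cells of the partition they generate, and let $k_i$ count the $A_j$ containing $C_i$. If $\pi(B_n)\to0$, then the variables $G_n(A_j)$ and $G_n(B_n\cap C_i)$ are tight. Every joint subsequential limit $(Y_j,D_i)$ is square integrable, and $D=\sum_iD_i$ satisfies*
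$$\mathbb ED^2=\sum_i\mathbb ED_i^2,\qquad 2\,\mathbb E\Big[D\sum_jY_j\Big]=\sum_i(2k_i-m)\,\mathbb ED_i^2.\tag{3}$$

*Proof.* Put $e_{ij}=1$ if $C_i\subseteq A_j$ and $e_{ij}=-1$ otherwise. Replacing $A_j$ by $A_j\triangle(B_n\cap C_i)$ leaves the limit law unchanged. This gives tightness and $Y_j-e_{ij}D_i\overset d=Y_j$, so $2\mathbb EY_jD_i=e_{ij}\mathbb ED_i^2$. Making two such replacements at once then gives $\mathbb ED_iD_l=0$ for $i\ne l$. Summing proves (3). ∎

**Lemma 3.** *Assume (EC). Then (2) holds for each regular pair for which $G_n(h>\xi_q)$ is tight. Also, (Q$_q$) holds if and only if $G_n(A)$ is asymptotically normal whenever $\pi(A)=q$.*

*Proof.* For fixed $x$, the event $\sqrt n(\hat\xi_q-\xi_q)\le x$ is the event $\pi_n(h\le\xi_q+x/\sqrt n)\ge q$. By differentiability and (EC), it can be written as
$$G_n(h>\xi_q)/f_h(\xi_q)\le x+r_n(x),\qquad r_n(x)\overset p\to0.$$
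Applying this on a fine finite grid of values of $x$ gives (2) under tightness. It also shows that if either of the two variables in (2) converges in law, then so does the other, to the same limit. Finally, every set of measure $q$ equals $\{h\le q\}$, up to a null set, for some $h\in\mathcal H$. ∎

*Proof of Theorem 1.* Ordered partitions $(A_1,A_2,A_3)$ of $\mathsf X$, modulo null sets, form a complete space under the metric $\sum_j\pi(A_j\triangle A_j')$. By (1), $\mathbb E\pi_n\ll\pi$, so the law of each $G_n(A_j)$ is continuous on this space. Any sequence of sets converging to one member of a partition extends to a convergent sequence of partitions. Three applications of Lemma 1 therefore give a partition into three stable sets.

For these sets, $\sum_jY_j=0$ and $2k_i-m=-1$ in (3). Hence $D=0$, which proves (EC). Lemma 3 gives (2). Under (M), the Cramér–Wold device and (2) give (J). ∎

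**Remark 1.** CLTs for the sets $\{h\le t\}$ of a single $h$ are not enough. Take $n$ IID uniform points, and move each point of $(q-n^{-1/3},q+n^{-1/3})$ halfway to the nearer endpoint. For each fixed $t$, the empirical distribution function at $t$ is unchanged for large $n$. Yet $|\hat\xi_q-q|\ge n^{-1/3}/2$.

## 3 From quantiles to means

**Theorem 2.** *A sampler satisfies (J) under any one of the following conditions:*

*(a) (Q$_q$) holds for some $q$ with $q(1-q)<1/6$;*

*(b) (Q$_q$) and (Q$_{q'}$) hold for some $q,q'$ with $q'\notin\{q,1-q\}$;*

*(c) $\pi_n$ is the empirical measure of a strictly stationary, strongly mixing process with marginal $\pi$, and (Q$_q$) holds for some $q\ne1/2$.*

No mixing rate is required in (c). In every case we may suppose $q\ne1/2$. We first prove equicontinuity and then identify the limits.

### 3.1 Equicontinuity

For each atom $y$ of $\pi_n$, put $a_y=\sqrt n\,\pi_n(\{y\})$, and let $V_n=\sum_ya_y^2$.

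We will test the sampler on random sets. Given $n$ and a finite partition, identify each cell of positive measure with $[0,1)$. On that cell put $W(y)=(my+U_{\lfloor my\rfloor})\bmod1$, using fresh independent uniform variables $U_i$. Every realization of $W$ is uniformly distributed on each cell.

Choose $m$ so large that, with probability at least $1-1/n$, distinct atoms of $\pi_n$ use distinct $U_i$. Their labels $W(y)$ are then IID uniform given $\pi_n$, and we ignore the exceptional event. If $f:\mathsf X\to[0,1]$ is constant on cells, then $\pi(W<f)=\pi(f)$ surely, and
$$G_n(W<f)=G_n(f)+\sum_ya_y\big[I(W(y)<f(y))-f(y)\big].\tag{4}$$
The sum has conditional mean zero and conditional variance at most $V_n\sup f(1-f)$. Statements proved below for all deterministic sequences of sets obeying given constraints hold uniformly over those sets. They therefore also hold for these independent random sets.

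**Proposition 1.** *Assume (Q$_q$) with $q\ne1/2$. Then $V_n$ is tight and (EC) holds. For every $A$ of measure $q$, $G_n(A)$ is asymptotically normal, and the limiting variances $v(A)$ are bounded.*

*Proof.* **Step 1: a generic family of sets.** The set $\mathcal H$ is closed in $L^1(\pi)$. For fixed $n$, the law of $\hat\xi_q$ is continuous in $h$. Indeed, by (1), convergence $\pi$-almost everywhere implies almost sure convergence at all atoms of $\pi_n$. Thus Lemma 1 applies to $\sqrt n(\hat\xi_q-q)$.

There are countably many interval exchanges $\tau$ of $[0,1)$ with endpoints and shifts in $\mathbb Q+\mathbb Qq$. Each map $h\mapsto\tau\circ h$ is a homeomorphism of $\mathcal H$. Choose $h_0$ so that every $\tau\circ h_0$ lies in the residual set of Lemma 1. Let $\mathcal R$ consist of the preimages under $h_0$ of finite unions of half-open intervals with endpoints in $\mathbb Q+\mathbb Qq$. Let $\mathcal R_q$ consist of its members of measure $q$.

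For each $A\in\mathcal R_q$ there is $v\ge0$ such that, for $x\ne0$,
$$\pi(A_n\triangle A)\to0,\quad \pi(A_n)=q+\frac x{\sqrt n}\quad\Longrightarrow\quad \Pr(-G_n(A_n)\le x)\to\Pr(\sqrt vZ\le x).\tag{5}$$
To see this, write $A=\{h<q\}$ with $h=\tau\circ h_0$, and put $A_n'=\{h\le q+x/\sqrt n\}$. Compose $h$ with a measure-preserving map that exchanges $A_n\setminus A_n'$ and $A_n'\setminus A_n$ and fixes all other points. The resulting $h_n$ tend to $h$ in $\mathcal H$. The sample quantile of $h_n$ is at most $q+x/\sqrt n$ exactly when $-G_n(A_n)\le x$.

It follows that
$$A\in\mathcal R_q,\quad \pi(A_n\triangle A)\to0,\quad \pi(A_n)=q\quad\Longrightarrow\quad G_n(A_n)\text{ is tight}.\tag{6}$$
Indeed, for $x>0$ the pigeonhole principle gives $B_n\subseteq A_n^c$ with $\pi(B_n)=x/\sqrt n$ and $\mathbb E\pi_n(B_n)=O(x/\sqrt n)$. Now $G_n(A_n)\ge G_n(A_n\cup B_n)-\sqrt n\,\pi_n(B_n)$. Taking $x$ large in (5) and then using Markov's inequality controls the lower tail. Removing such a set from $A_n$ controls the upper tail.

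**Step 2: $V_n$ is tight.** Fix a positive sequence $\gamma_n\to0$, and put $b_y=\gamma_na_y$ and $T_n=\sum_y\min(1,b_y^2)$. For $N\ge1/\min(q,1-q)$, partition $\mathsf X$ into $C_1,\dots,C_N\in\mathcal R$ of equal measure. For any positive $\epsilon_n\to0$, put
$$\Delta_i=\sum_{y\in C_i}b_y\big[I(W(y)<\epsilon_n)-\epsilon_n\big].$$
Given $i\ne j$, choose $A\in\mathcal R_q$ containing $C_j$ and disjoint from $C_i$. Apply (6) to $A$, to $A\triangle(C_i\cup C_j)$, and to $A\triangle((C_i\cup C_j)\cap\{W<\epsilon_n\})$. Together with (4), this gives $\Delta_i-\Delta_j\overset p\to0$.

The characteristic function of $\Delta_i-\Delta_j$ given $\pi_n$ therefore tends to one in probability, uniformly for $\lambda\in[0,1]$. For $\epsilon_n\le1/2$, its squared modulus is at most
$$\exp\Big\{-\epsilon_n\sum_{y\in C_i\cup C_j}(1-\cos\lambda b_y)\Big\}.$$
Integrating the exponent over $\lambda\in[0,1]$ and summing over pairs gives $\epsilon_nT_n\overset p\to0$. Since $\epsilon_n$ was arbitrary, $T_n$ is tight.

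Let $\beta_i$ be the sum of those $b_y>1$ with $y\in C_i$, and put $\beta=\sum_i\beta_i$. There are at most $T_n$ such atoms, so with probability tending to one none has $W(y)<\epsilon_n$. The other atoms contribute conditional variance at most $\epsilon_nT_n$. Hence $\Delta_i=-\epsilon_n\beta_i+o_p(1)$.

On $\{T_n<N\}$ some $\beta_j$ is zero, so $\epsilon_n\beta I(T_n<N)\overset p\to0$. As $N$ and $\epsilon_n$ are arbitrary, $\beta$ is tight. Thus $\gamma_n^2V_n\le T_n+\beta^2$ is tight for every $\gamma_n\to0$, which forces $V_n$ to be tight.

**Step 3: each $A\in\mathcal R_q$ is stable.** Suppose $\pi(A_n\triangle A)\to0$. Choose $\epsilon_n\to0$ with $|\pi(A_n)-q|+n^{-1/2}=o(\epsilon_n)$. For fixed $x\ne0$, put
$$f_n=(1-\epsilon_n)I_{A_n}+d_n,\qquad d_n=q+x/\sqrt n-(1-\epsilon_n)\pi(A_n).$$
Eventually $0\le d_n\le\epsilon_n$. The sets $\{W<f_n\}$ satisfy the hypotheses of (5). By (4) and Step 2,
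$$G_n(W<f_n)=(1-\epsilon_n)G_n(A_n)+o_p(1).$$
Since this holds for every $x\ne0$, we get $G_n(A_n)\overset d\to N(0,v)$.

**Step 4: bounded variances.** Fix $A_0\in\mathcal R_q$. Stability and a diagonal argument give $\delta>0$ such that $v(A)\le v(A_0)+1$ whenever $\pi(A\triangle A_0)\le\delta$ and $G_n(A)$ is asymptotically normal.

For any $A\in\mathcal R_q$, split each of $A\setminus A_0$ and $A_0\setminus A$ into $k=\lceil1/\delta\rceil$ equal parts. Exchanging one pair of parts at a time gives
$$I_A-I_{A_0}=\sum_{i=1}^k(I_{A_i}-I_{A_0}),\qquad A_i\in\mathcal R_q,\quad \pi(A_i\triangle A_0)\le\delta.$$
Minkowski's inequality for a joint subsequential limit bounds $v(A)$ uniformly on $\mathcal R_q$.

**Step 5: equicontinuity.** Now let $A_j=h_0^{-1}([(j-1)q,jq)\bmod1)$. Then
$$\sum_{j=1}^mI_{A_j}=\lfloor mq\rfloor+I_{R_m},\qquad R_m=\{h_0<mq-\lfloor mq\rfloor\}.$$
Suppose $\pi(B_n)\to0$. By Lemma 2, $G_n(B_n)$ is tight; let $D$ be a subsequential limit. Apply (3) along a further subsequence, and put $\bar Y_m=m^{-1}\sum_{j\le m}Y_j$. Since $|k_i-mq|\le1$,
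$$\big|2\mathbb E[D\bar Y_m]-(2q-1)\mathbb ED^2\big|\le2\,\mathbb ED^2/m.$$

Let $m\to\infty$ along integers for which $\pi(R_m)\to0$. Each $m\bar Y_m$ is a subsequential limit of $G_n(R_m)$. These variables are tight, since otherwise a diagonal sequence would contradict the tightness in Lemma 2. By Step 4, $\bar Y_m$ is also bounded in $L^4$. Hence $\bar Y_m\to0$ in $L^2$, and $q\ne1/2$ gives $D=0$.

This proves (EC). Lemma 3 gives asymptotic normality for all sets of measure $q$, and the argument of Step 4 then applies to all of them. ∎

### 3.2 Normality of the limits

*Proof of Theorem 2.* By Theorem 1 it suffices to prove (M).

**Step 1: moments.** We claim that, for simple $f$ with $|f|\le1$, the sequence $G_n(f)$ is tight and its subsequential limits are centered, with $L^p$ norms bounded by constants $M_p$ for all $p<\infty$.

If $\pi(B)=\pi(C)$, then $I_B-I_C$ is a sum of at most $\lceil1/\min(q,1-q)\rceil$ differences of indicators of sets of measure $q$. Proposition 1 gives the claim for such functions. If $\pi(B)=j/N$, average over all unions $C$ of $j$ cells of a partition into $N$ equal parts. The average of $G_n(C)$ is zero, so the claim holds for $I_B$. It extends to all $B$ by (EC), Fatou's lemma and uniform integrability. It then extends to simple $f$, whose positive and negative parts are convex combinations of indicators.

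**Step 2: random unions.** Fix a simple $u$ with $\pi(u)=0$. Take refining finite partitions $\mathcal P_m$ whose largest cell measure tends to zero, with $u$ constant on the cells of $\mathcal P_1$. Let $G$ be a joint subsequential limit of $G_n$ on the countable algebra they generate.

For the cells $C_i$ of $\mathcal P_m$, put $Y_i=G(C_i)$. For a function $w$ with values $w_i$ on these cells, put $Q_m(w)=\sum_iw_iY_i^2$. By (EC) and Step 1, $\max_i\|Y_i\|_2\to0$. Applying Step 1 to $\sum_i\pm Y_i$ and averaging over the signs shows that $Q_m(1)$ is bounded in every $L^p$.

For small real $s$, put $f=q+su$. Let $\eta_i$ be independent Bernoulli$(f_i)$ variables, independent of $G$. Let $A_m$ be the union of the cells with $\eta_i=1$, and set
$$S_m=G(A_m)=sG(u)+\sum_i(\eta_i-f_i)Y_i.$$
Since $\pi(A_m)\overset p\to q$, a vanishing modification turns $A_m$ into a set $A_m'$ of measure $q$. By (EC) and Step 1, the law and the second moment of $S_m$ given $\eta$ are within $o_p(1)$ of those of $N(0,v(A_m'))$.

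For fixed $\eta$, flipping $\eta_i$ changes this second moment by at most $d_i=2|\mathbb E\,Y_iG(A_m)|+\mathbb EY_i^2$. Step 1 gives $\sum_id_i\le3M_2^2$, and $\max_id_i\to0$ uniformly in $\eta$. By the Efron–Stein inequality, the variance of $\mathbb E(S_m^2\mid\eta)$ tends to zero. Writing $d$ for the Prokhorov distance, we conclude that
$$d\big(\mathcal L(S_m),N(0,\mathbb ES_m^2)\big)\to0,\qquad \mathbb ES_m^2=\mathbb Ev(A_m')+o(1).\tag{7}$$

**Step 3: $G(u)$ is normal under (a) or (b).** Put $c=q(1-q)$. By (7) and Step 1, $\mathbb ES_m^4-3(\mathbb ES_m^2)^2\to0$. The fourth cumulant of a Bernoulli$(q)$ variable is $c(1-6c)$, so for $s=0$ this reads
$$3c\operatorname{Var}Q_m(1)+(1-6c)\sum_i\mathbb EY_i^4\to0.\tag{8}$$
Under (a), both coefficients are positive. Under (b), Lemma 3 and Step 2 also give (8) with $c'=q'(1-q')\ne c$, and the two relations are linearly independent. In either case, $\operatorname{Var}Q_m(1)\to0$ and $\sum_i\mathbb EY_i^4\to0$.

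Let $(Y,K_0,K_1,K_2)$ be any subsequential limit of $(G(u),Q_m(1),Q_m(u),Q_m(u^2))$. Then $K_0$ is constant. Lyapunov's theorem, applied conditionally on $G$, shows that along this subsequence
$$S_m\overset d\to sY+\sqrt{T_s}\,Z,\qquad T_s=cK_0+s(1-2q)K_1-s^2K_2.$$
By (7), this limit is normal for all small $s$. Its fourth cumulant is
$$3\operatorname{Var}T_s+6s^2\operatorname{Cov}(Y^2,T_s)+O(s^4)=3s^2(1-2q)^2\operatorname{Var}K_1+O(s^3).$$
Thus $\operatorname{Var}Q_m(u)\to0$. The same argument applies to $u^2-\pi(u^2)$, so $K_2$ and $T_s$ are constant too. Dividing characteristic functions shows that $Y$, and hence $G(u)$, is normal.

**Step 4: $G(u)$ is normal under (c).** Fix $k$. Split the first $n$ observations into $k$ blocks of length $\lfloor n/k\rfloor-\lfloor n^{1/4}\rfloor$, separated by gaps of length $\lfloor n^{1/4}\rfloor$. The omitted observations are negligible, and strong mixing makes the blocks asymptotically independent. Hence $G(u)$ has the law of $k^{-1/2}$ times a sum of $k$ IID copies of another subsequential limit of $G_n(u)$. By Step 1, these copies are centered and have fourth moments bounded uniformly in $k$. Lyapunov's theorem, as $k\to\infty$, shows that $G(u)$ is normal.

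**Step 5: convergence of the whole sequence.** By (7),
$$s^2\mathbb EG(u)^2+c\,\mathbb EQ_m(1)+s(1-2q)\mathbb EQ_m(u)-s^2\mathbb EQ_m(u^2)=\mathbb Ev(A_m')+o(1),$$
and $\mathbb Ev(A_m')$ does not depend on $G$. Subtract the identities for two subsequential limits, and let $e_m(w)$ be the difference between their values of $\mathbb EQ_m(w)$. The constant and linear coefficients in $s$ give $e_m(1)\to0$ and $e_m(u)\to0$. Replacing $u$ by $u^2-\pi(u^2)$ gives $e_m(u^2)\to0$. The quadratic coefficient now shows that $\mathbb EG(u)^2$ is the same for both limits. This proves (M) for simple functions.

Finally, if $0\le f_n\le\epsilon_n\to0$, then $G_n(f_n)\overset p\to0$. To see this, round $f_n$ to multiples of $1/n$ and use (4), (EC) and the tightness of $V_n$. For bounded $g$, choose simple $g_k$ with $0\le g-g_k\le1/k$. A diagonal argument gives
$$\lim_k\limsup_n\mathbb E(1\wedge|G_n(g-g_k)|)=0.$$
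The limiting variances of $G_n(g_k)$ are bounded, so they converge along a subsequence of $k$. It follows that $G_n(g)$ is asymptotically normal. ∎

Theorem 1 shows that (P) implies every (Q$_q$). Together with Theorem 2, this gives the following equivalence.

**Corollary 1.** *For every sampler, (P), (M) and (J) are equivalent. They are also equivalent to (Q$_q$) for any one $q$ with $q(1-q)<1/6$.*

**Remark 2.** Any CLT that covers all indicators now yields (J). For example, Peligrad (2023) proves the CLT for a centered additive functional of a stationary Markov chain with trivial two-sided tail $\sigma$-field, provided the variance of its partial sums is $O(n)$. Such a chain therefore satisfies (J) as soon as $\sup_n\operatorname{Var}G_n(A)<\infty$ for each $A$.

## 4 Sharpness of the threshold

**Theorem 3.** *Suppose $q(1-q)>1/6$. There is a sequence $X_1,X_2,\dots$, each with law $\pi$, whose empirical measures have the following properties. Every regular sample quantile at level $q$ or $1-q$ has the same normal limit as under IID sampling. Every regular sample quantile at any other level has a nonnormal limit. In particular, (P), (M) and (J) fail.*

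The construction rests on a representation of the normal law, proved in Section 4.1. As before, $c=q(1-q)$.

**Proposition 2.** *Suppose $c>1/6$. There are a random vector $(\zeta_1,\dots,\zeta_k)$, finitely valued and not almost surely zero, and an independent $R\in(0,1)$ such that*
$$R\Big(Z+\sum_{j=1}^k\zeta_j(\eta_j-q)\Big)\sim N(0,1),$$
*where the $\eta_j$ are IID Bernoulli$(q)$ and independent of $(R,\zeta,Z)$.*

*Proof of Theorem 3.* We may take $\pi$ uniform on the circle $[0,1)$. Put $J_j=\sqrt c\,R\zeta_j$, and let $T_1,\dots,T_k$ be further independent uniform points. Divide time into consecutive blocks, with block $b$ having length $\ell_b=\lceil\sqrt b\,\rceil$ and ending at time $n_b$. Let $K_b$ be the uniform density on $[0,n_b^{-1/4})$, and put
$$\rho_b(x)=1+\frac1{2\sqrt{n_b}}\sum_jJ_j\big(K_b(x-T_j)-1\big).$$
The $J_j$ are bounded, so $\rho_b\to1$ uniformly. Redefine $\rho_b=1$ for a fixed finite number of initial blocks, so that always $1/2\le\rho_b\le2$.

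Given $(R,\zeta,T)$, generate the blocks independently. In block $b$, draw $\lfloor R^2\ell_b\rfloor$ points IID from $\rho_b$. Draw the remaining $m_b$ points from $\rho_b$ by stratified sampling, one from each of $m_b$ intervals of equal probability, in random order. Each point has conditional density $\rho_b$, which averages to one over $T$. Thus every $X_j\sim\pi$.

Fix $A$ with $\pi(A)=t$. The last incomplete block has length $O(n^{1/3})$ and is negligible. Since $m_b\to\infty$, approximating $I_A$ in $L^2$ by continuous functions shows that the stratified points contribute conditional variance $o(1)$ to $G_n(A)$. Lindeberg's theorem handles the IID points. The conditional mean is handled by Lebesgue's density theorem and $\sum_{n_b\le n}\ell_b/(2\sqrt{nn_b})\to1$. Together these give
$$G_n(A)\overset d\to\sum_jJ_j\big(I_A(T_j)-t\big)+R\sqrt{t(1-t)}\,Z.\tag{9}$$
For any $B$, the complete blocks contribute conditional variance at most $2\pi(B)$, and a conditional mean with $L^1$ norm $O(\pi(B))$. Hence (EC) holds, and Lemma 3 gives (2) for all regular pairs.

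For $t=q$, the limit in (9) is $N(0,c)$ by Proposition 2. Taking complements gives the same for $t=1-q$. For $0<t(1-t)<1/6$, its fourth cumulant is at least
$$t(1-t)\big(1-6t(1-t)\big)\,\mathbb E\sum_jJ_j^4>0,$$
so (P) fails. By Theorem 2(b), (Q$_t$) therefore fails for every $t\notin\{q,1-q\}$. The law in (9) depends on $A$ only through $t$, so it is nonnormal at every such level. ∎

### 4.1 A representation of the normal law

We obtain the law of $\log R$ by Laplace inversion, and the difficulty is to show that the inverse is positive. For this we use a high power and a saddle-point estimate, in the spirit of De Angelis (2003).

*Proof of Proposition 2.* Let $\mathcal C$ be the class of entire functions $\Psi(s)=\mathbb E\cosh(S\sqrt s)$, where $S=\sum_j\zeta_j(\eta_j-q)$ is a finite sum with $\zeta$ independent of $\eta$, finitely valued and not almost surely zero. We may multiply $\zeta$ by an independent random sign, so we take $S$ symmetric. The class is closed under products and convex combinations. With $K=\max|S|$,
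$$\Psi(s)\sim\tfrac12\Pr(|S|=K)\,e^{K\sqrt s}\qquad(|s|\to\infty,\ |\arg s|\le3\pi/4).\tag{10}$$
Write $s=\sigma+iy$.

**Step 1: a function smallest on the real axis.** Taking $S=\eta_1-\eta_2$ gives
$$m(s)=\frac{\cosh\sqrt s+a}{1+a}\in\mathcal C,\qquad a=\frac1{2c}-1\in[1,2).$$
Both $m$ and $m'$ are positive on $[-1,\infty)$. For $v=-(\log m)''$, differentiation gives
$$(\cosh\sqrt\sigma+a)^2\,v(\sigma)=\frac14\sum_{j\ge1}\frac{4^j-2ja}{(2j+1)!}\,\sigma^{j-1}.$$
Every coefficient is positive because $a<2$, which is the hypothesis $c>1/6$. So for some $\delta\in(0,1)$, we have $v>0$ on $[-\delta,\infty)$, and $v(\sigma)\asymp(1+|\sigma|)^{-3/2}$ there. We claim that
$$|m(\sigma+iy)|^2\ge m(\sigma)^2\big(1+v(\sigma)y^2\big),\qquad\sigma\ge-\delta.\tag{11}$$

Write $a=\cosh\theta$ with $0\le\theta<1.32$, and put $z_j=((2j+1)\pi+i\theta)^2$. Hadamard factorization gives $m(s)=\prod_{j\ge0}(1+s/z_j)(1+s/\bar z_j)$. With $w_j=\sigma+z_j$ and $\alpha_j=2\operatorname{Re}w_j^{-2}$,
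$$\frac{|m(\sigma+iy)|^2}{m(\sigma)^2}=\prod_{j\ge0}\big(1+\alpha_jy^2+|w_j|^{-4}y^4\big),\qquad\sum_{j\ge0}\alpha_j=v(\sigma).$$
We have $\operatorname{Re}w_j\ge(2j+1)^2\pi^2-3$ and $0\le\operatorname{Im}w_j<8.3(2j+1)$. Hence $\alpha_j>0$ for $j\ge1$, and $\alpha:=\sum_{j\ge1}\alpha_j<10^{-3}$. The product is at least $(1+\alpha_0y^2+|w_0|^{-4}y^4)(1+\alpha y^2)$. This proves (11) if $\alpha_0\ge0$. If $\alpha_0<0$, then $|w_0|^2<140$, so
$$|w_0|^{-4}+\alpha_0\alpha\ge|w_0|^{-2}\big(|w_0|^{-2}-2\alpha\big)>0,$$
and (11) follows again.

**Step 2: a real rightmost zero.** Put $s_0=-\delta/2$. A single Bernoulli term gives
$$M(s)=q\cosh(\lambda(1-q)\sqrt s)+(1-q)\cosh(\lambda q\sqrt s)\in\mathcal C.$$
Choose $\lambda$ with $\lambda\min(q,1-q)\sqrt{|s_0|}=\pi$. Then $M(s_0)<0$. The ratio
$$\frac{\log|M(s)/M(s_0)|}{\log|m(s)/m(s_0)|}$$
is bounded above on $\{\sigma\ge s_0\}\setminus\{s_0\}$. Indeed, by (11) the denominator is positive, and near $s_0$ it is at least a constant times $\sigma-s_0+y^2$. Near $s_0$ the numerator is smooth and even in $y$, so it is $O(\sigma-s_0+y^2)$. At infinity use (10).

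For a large integer $l$, the function $(m/m(s_0))^l-M/M(s_0)$ therefore has a simple zero at $s_0$ and no other zero with $\sigma\ge s_0$. A positive multiple $\Phi$ of it belongs to $\mathcal C$. By (10), $\Phi$ has finitely many zeros with $\sigma\ge-\delta$. Choose $s_1\in(-\delta,s_0)$ so that $s_0$ is its only zero in $\Pi=\{\sigma\ge s_1\}$.

**Step 3: a uniform saddle-point estimate.** For an integer $N$, put
$$\Psi=m^N\Phi\in\mathcal C,\qquad\Theta(s)=\frac{s-s_0}{\Phi(s)},\qquad H=\Theta m^{-N},\qquad L=-\log H.$$
Both $\Theta$ and $m$ are analytic and nonzero on $\Pi$, and positive at its real points. By (10) and Cauchy's estimates, the $j$th derivatives of their logarithms are $O((1+|s|)^{1/2-j})$ on $\Pi$ for $j=1,2,3$. Uniformly on $\Pi$, it follows that
$$L''(\sigma)=-(N+O(1))v(\sigma),\qquad L'''(\sigma+iy)=O\big(Nv(\sigma)^{3/2}\big).$$
Also $|\Theta(s)|\asymp(1+\operatorname{Re}\sqrt s)^2e^{-K'\operatorname{Re}\sqrt s}$ on $\Pi$ for some $K'>0$. Since $\operatorname{Re}\sqrt s$ increases with $|y|$, we get $|\Theta(\sigma+iy)|=O(\Theta(\sigma))$.

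Substitute $y=t/\sqrt{Nv(\sigma)}$. Taylor's theorem gives
$$\frac{H(\sigma+iy)}{H(\sigma)}e^{iyL'(\sigma)}=\exp\Big\{-\frac{t^2}2+O\Big(\frac{t^2}N+\frac{|t|^3}{\sqrt N}\Big)\Big\}.$$
By (11), the modulus is $O((1+t^2/N)^{-N/2})$, which is $O(1/(1+t^2))$ for $N\ge2$. By dominated convergence, for all large $N$ and all $\sigma\ge s_1$,
$$\frac1{2\pi}\int H(\sigma+iy)e^{iyL'(\sigma)}dy\ge\frac{I(\sigma)}2,\qquad I(\sigma):=\frac1{2\pi}\int|H(\sigma+iy)|\,dy\le\frac{H(\sigma)}{\sqrt{Nv(\sigma)}}.\tag{12}$$

For such $N$, $L'$ decreases from $u_1:=L'(s_1)$ to zero on $[s_1,\infty)$. Concavity of $L$ gives $H(s_1)e^{-(s_0-s_1)u_1}\le H(s_0)$. We may therefore fix $N$ so large that, in addition to (12),
$$I(s_1)\int_{u_1}^\infty e^{-(s_0-s_1)u}\,du\le\tfrac12H(s_0).\tag{13}$$

**Step 4: passage to normal moments.** Let $S$ and $K$ correspond to $\Psi$. For $0<\kappa\le1$, let $\psi(x,s)$ solve
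$$\psi_{xx}+\kappa x\psi_x=s\psi,\qquad\psi(0,s)=1,\quad\psi_x(0,s)=0.$$
Put $\Psi_\kappa(s)=\mathbb E\psi(S,s)$. This function is entire and real on the real axis, and $\Psi_\kappa(0)=1$. For even $r$, Gaussian integration by parts shows that $F(x)=\mathbb E(x+Z)^r$ satisfies $F''+xF'=rF$. Hence
$$\Psi_\kappa(\kappa r)=\mathbb E(Z+\sqrt\kappa S)^r\big/\mathbb EZ^r.\tag{14}$$

The function $\chi=e^{\kappa x^2/4}\psi$ is even in $x$ and satisfies
$$\chi(x)=\cosh(x\sqrt s)+\int_0^x\frac{\sinh((x-t)\sqrt s)}{\sqrt s}\Big(\frac\kappa2+\frac{\kappa^2t^2}4\Big)\chi(t)\,dt.$$
Since $|\sinh(x\sqrt s)/\sqrt s|\le xe^{x\operatorname{Re}\sqrt s}$ for $x\ge0$, Gronwall's inequality gives $|\Psi_\kappa-\Psi|=O(\kappa e^{K\operatorname{Re}\sqrt s})$ uniformly in $s$. By (10), $\Psi_\kappa/\Psi\to1$ as $\kappa\to0$, uniformly on $\Pi$ outside any small disc about $s_0$.

By Rouché's theorem, for small $\kappa$ the function $\Psi_\kappa$ has exactly one zero $s_\kappa$ in $\Pi$. It is simple, it is real by symmetry, and it tends to $s_0$. Put $H_\kappa(s)=(s-s_\kappa)/\Psi_\kappa(s)$. Using the maximum principle inside the disc, we obtain $H_\kappa/H\to1$ uniformly on all of $\Pi$.

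**Step 5: positivity.** Define
$$p(u)=\frac1{2\pi}\int H_\kappa(\sigma+iy)\,e^{(\sigma+iy)u}\,dy.$$
On $\Pi$, $H_\kappa$ decays exponentially in $|s|^{1/2}$. So $p$ is real, does not depend on $\sigma\ge s_1$, vanishes for $u\le0$, and has Laplace transform $H_\kappa$ on $\{\sigma>s_1\}$.

Take $\kappa$ so small that $|H_\kappa/H-1|\le1/4$. For $0<u\le u_1$, choose $\sigma$ with $L'(\sigma)=u$. Then (12) gives $p(u)>0$. For all $u$ we have $|p(u)|\le\frac54I(s_1)e^{s_1u}$. After decreasing $\kappa$ if necessary, (13) gives
$$\int_{u_1}^\infty e^{-s_\kappa u}|p(u)|\,du<H_\kappa(s_\kappa)=\int_0^\infty e^{-s_\kappa u}p(u)\,du.$$
It follows that $w(u)=e^{s_\kappa u}\int_0^ue^{-s_\kappa t}p(t)\,dt$ is positive for every $u>0$. For $s>s_\kappa$, its Laplace transform is $H_\kappa(s)/(s-s_\kappa)=1/\Psi_\kappa(s)$. Taking $s=0$ shows that $w$ is a probability density.

Let $U$ have density $w$, independently of $(S,Z)$, and set $R=e^{-\kappa U}$. Then $\mathbb ER^r=1/\Psi_\kappa(\kappa r)$. By (14) and symmetry, $R(Z+\sqrt\kappa S)$ has all the moments of $N(0,1)$, and these determine its law. ∎

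## 5 Final Remarks

When required for all functionals, the marginal CLTs for probabilities, for bounded means and for $.10$ quantiles are each equivalent to the joint CLT behind simultaneous Monte Carlo intervals. A new sampling method with a CLT for bounded means therefore needs no separate quantile limit theory. Constructing the intervals still requires a consistent estimator of $\Lambda^{-1}\Sigma\Lambda^{-1}$, which we have not studied.

For general samplers, Theorems 2 and 3 decide whether any given nonempty set of levels forces the joint CLT, unless the set is contained in $\{(3-\sqrt3)/6,\,(3+\sqrt3)/6\}$. There the second coefficient in (8) vanishes, and we leave that case open. The sampler in Theorem 3 is not stationary, and we do not know whether medians alone suffice for stationary strongly mixing processes.
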